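# Parallelizable algorithms for overlapping group sparsity, with full acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ko, Yu and Won showed that a continuum of primal-dual algorithms minimizes $f(x)+h(Kx)$ at the rate $O(L_f/N^2+\|K\|_2/N)$, which cannot be improved for general $h$ and $K$. We show that an overlapping group lasso penalty, one of their two model problems, need not contribute to the slow term. We extend the whole continuum so that $\|K\|_2$ is replaced by the norm of the rows of $K$ outside the group penalty. This holds for every overlap pattern and every $\ell_q$ group norm with $1<q<\infty$. The penalty costs nearly linear work and polylogarithmic parallel depth per iteration. For the overlapping group lasso, the total work to reach accuracy $\alpha$ thus falls from order $\alpha^{-1}$ to order $\alpha^{-1/2}$, up to logarithms. A variant that uses only matrix-vector products and elementwise operations attains order $\alpha^{-3/4}$. The main tool is a Newton iteration for the proximity operator whose global convergence rate does not depend on the dimension or the overlaps.

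*Keywords:* structured sparsity; primal-dual algorithms; proximity operator; Newton's method; Laplacian systems; parallel computing

## 1 Introduction

Estimation with a structured penalty leads to the convex program
$$
\min_{x\in\mathbb R^p}\ f(x)+h(Kx), \tag{1}
$$
where $f$ is convex with an $L_f$-Lipschitz gradient, $h$ is closed, proper and convex, and $K$ is a matrix. Ko, Yu and Won (2019, Theorems 3 and 4, Corollaries 2 and 3) constructed a continuum of accelerated primal-dual algorithms for (1), extending that of Chen, Lan and Ouyang (2014). The algorithms are easy to run in parallel, and after $N$ iterations their error is
$$
O\big(L_f/N^2+\|K\|_2/N\big). \tag{2}
$$
This paper is about the second term of (2).

A principal instance of (1) is the overlapping group lasso. Given nonempty groups $[1],\dots,[J]\subset\{1,\dots,p\}$, weights $\lambda_g>0$ and $q\in(1,\infty)$, its penalty is
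$$
\Omega(x)=\sum_{g=1}^J\lambda_g\|x_{[g]}\|_q . \tag{3}
$$
Let $m=\sum_g|[g]|$, and let $D$ be the $m\times p$ binary matrix that stacks the subvectors $x_{[g]}$. Then $\Omega(x)=h(Dx)$ for a block-separable $h$, and $\|D\|_2^2$ is the largest number of groups that share a coordinate. Put
$$
r_g=\lambda_g|[g]|^{\max\{1/q-1/2,\,0\}},\qquad r^2=\sum_g r_g^2,\qquad L_\Omega=r\|D\|_2 . \tag{4}
$$
Here $r$ is the Euclidean radius of the dual domain, and $L_\Omega$ is a Lipschitz constant of $\Omega$. If a solution lies within distance $R$ of the starting point, then (2) gives accuracy $\alpha$ in $O(N_1+N_2)$ iterations, where
$$
N_1=\sqrt{L_fR^2/\alpha},\qquad N_2=L_\Omega R/\alpha .
$$

The term $N_2$ also appears in other approaches. Smoothing (Nesterov, 2005; Chen et al., 2012) gives the same count. Gradient sliding (Lan and Ouyang, 2022) needs only $O(N_1)$ gradients, but still $O(N_1+N_2)$ products with $D$. For general $h$ and $K$ the slow term is unavoidable (Ouyang and Xu, 2021). Condat, Sadiev and Richtárik (2026) obtain $O(1/N^2)$ rates when $h$ is smooth, when $K^T$ is bounded below, or when $h$ encodes linear constraints. None of these cases covers (3), because the norms are not smooth and every overlap repeats a row of $D$.

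The accelerated proximal gradient method (Beck and Teboulle, 2009) would avoid $N_2$ if the proximity operator of $\Omega$ were cheap. It is cheap for tree-structured $\ell_2$ groups (Jenatton et al., 2011), and for $\ell_\infty$ groups it is a network flow problem (Mairal et al., 2011). For finite $q$ and general overlaps it is computed by iterating on a dual problem (Yuan, Liu and Ye, 2011; Won, Xu and Lange, 2019). To our knowledge, no algorithm with nearly linear cost in $m$ and polylogarithmic dependence on the accuracy has been available.

We give such an algorithm and use it to improve (2). Separating the rows of $K$ that belong to a group penalty, we write (1) as
$$
\min_x\ \mathcal F(x)=f(x)+\Omega(x)+h_0(K_0x),\qquad K=\begin{bmatrix}D\\K_0\end{bmatrix}. \tag{5}
$$
Either penalty may be absent, so (5) includes every instance of (1).

We make three contributions. First, we reduce the proximity operator of a smoothed penalty to a fixed-point equation on which every Newton step squares the relative error, starting from an explicit point. Second, we show that each Newton step is a graph Laplacian system, and we bound its condition number. Third, we extend the continuum of Ko, Yu and Won to (5) and prove the rate
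$$
O\big(L_f/N^2+\|K_0\|_2/N\big).
$$
The groups affect the cost of an iteration only through $q$, their total size $m$, and logarithmic factors. Table 1 shows the consequence for the overlapping group lasso.

**Table 1.** Cost of accuracy $\alpha\le L_fR^2$ for minimizing $f+\Omega$.

| Method | Gradients of $f$ | Work on the penalty, in units of $m$ |
|---|---|---|
| Ko, Yu and Won; smoothing | $O(N_1+N_2)$ | $O(N_1+N_2)$ |
| Gradient sliding | $O(N_1)$ | $O(N_1+N_2)$ |
| Corollary 3, matrix-vector products | $O(N_1)$ | $\tilde O(N_1+\sqrt{N_1N_2})$ |
| Corollary 3, Laplacian solver | $O(N_1)$ | $\tilde O(N_1)$ |

***Organization.*** Section 2 treats the proximity operator. Section 3 presents the accelerated algorithms and the main result, Theorem 3. Section 4 concludes. The proofs are in the appendix.

***Notation.*** We write $\operatorname{prox}_\phi(b)=\arg\min_x\{\phi(x)+\frac12\|x-b\|_2^2\}$ and $\|x\|_M^2=x^TMx$. Inequalities and quotients of vectors are elementwise, and $\circ$ is the elementwise product. Throughout, $\beta=1-1/q$.

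*Work* counts exact arithmetic operations, and *depth* counts parallel steps. Taking a power, or solving a scalar equation $s+cs^{q-1}=b$, counts as one operation. For $q=2$ this equation is linear. A *sweep* consists of a product with $D$, a product with $D^T$, sums within groups, and a bounded number of elementwise operations. It takes $O(m)$ work, and the algorithms of Ko, Yu and Won spend at least this order of work on the penalty in each iteration. The symbol $\tilde O$ hides powers of $q$ and of the logarithms specified in the statements.

## 2 Proximity operator

### 2.1 Reduction to a fixed-point equation

Fix $\delta>0$ and put $\mu_g=\delta r_g^2/(\lambda_gr^2)$, so that $\sum_g\lambda_g\mu_g=\delta$. Define
$$
\Psi(x)=\sum_g\lambda_g\psi_g(\|x_{[g]}\|_q),\qquad
\psi_g(s)=\min_{\eta>0}\Big\{\frac{s^q}{q\eta^{q-1}}+\beta\Big(\eta-\mu_g-\mu_g\log\frac{\eta}{\mu_g}\Big)\Big\}. \tag{6}
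$$
This is the usual variational form of a norm (see Bach et al., 2012) with a logarithmic barrier added. For $q=2$ it is, up to normalization, the smoothing that Cohen et al. (2016) used for the geometric median. The minimizer $\eta_g(s)$ in (6) is the unique positive root of
$$
(s/\eta)^q+\mu_g/\eta=1. \tag{7}
$$
It increases with $s$ and is at least $\max\{s,\mu_g\}$.

**Lemma 1.** *The function $\Psi$ is convex and differentiable, $\Psi\le\Omega$, and*
$$
\partial_i\Psi(x)=\operatorname{sign}(x_i)\sum_{g:\,i\in[g]}\lambda_g\big(|x_i|/\eta_g(\|x_{[g]}\|_q)\big)^{q-1}. \tag{8}
$$
*Suppose $\delta=\varepsilon/(32\log H)$ with $\varepsilon>0$ and $H\ge3$. If $\Omega(x)\le(1+s)H\varepsilon$ for some $s\ge0$, then $\Omega(x)-\Psi(x)\le\varepsilon(1/2+s^2/16)$.*

We wish to compute $\hat x=\operatorname{prox}_{t\Psi}(b)$ for $t>0$. By symmetry we may take $b\ge0$ and restore the signs at the end. If $b_i=0$, or if $i$ lies in no group, then $\hat x_i=b_i$. We discard these coordinates and keep all constants unchanged.

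For a positive vector $u\in\mathbb R^J$, let $x_i(u)\in(0,b_i]$ be the root of
$$
x_i+t\,x_i^{q-1}\sum_{g:\,i\in[g]}\lambda_gu_g^{-\beta}=b_i, \tag{9}
$$
and define
$$
\Phi_g(u)=\sum_{i\in[g]}x_i(u)^q+\mu_gu_g^\beta . \tag{10}
$$
Put $\hat u_g=\eta_g(\|\hat x_{[g]}\|_q)^q$. By (7) and (8), $\hat x=x(\hat u)$ and $\hat u=\Phi(\hat u)$. We call $u>0$ an *upper solution* if $u\ge\Phi(u)$.

### 2.2 Algorithm

Given $u$, write $x=x(u)$ and set
$$
\begin{gathered}
c_{gi}=t\lambda_gu_g^{-\beta}x_i^q\,1_{\{i\in[g]\}},\qquad c_{0i}=\frac{x_i^2}{q-1},\qquad c_i=\sum_{j=0}^Jc_{ji},\\
a_g=t\lambda_gu_g^{1/q},\qquad \bar\mu_g=t\lambda_g\mu_g .
\end{gathered} \tag{11}
$$
The Newton step for the equation $u=\Phi(u)$ is $u^+=u\circ d^+$, where $Md^+=\varphi$ and, for $1\le g,j\le J$,
$$
M_{gj}=(a_g-\beta\bar\mu_g)1_{\{g=j\}}-\sum_i\frac{c_{gi}c_{ji}}{c_i},\qquad
\varphi_g=\frac{\bar\mu_g}{q}+\sum_i\frac{c_{gi}c_{0i}}{c_i}. \tag{12}
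$$
The matrix $M$ need not be formed, since a product with it takes one sweep.

Let $Q=r^2/\min_gr_g^2$, which is at most $m(\max_g\lambda_g/\min_g\lambda_g)^2$. Choose $\Theta\ge2+Q\,\Omega(b)/\delta$ and a tolerance $\xi\in(0,1]$.

**Algorithm P.** Start from $u_g=(\|b_{[g]}\|_q+\mu_g)^q$. Repeat the following step $\lceil4\log(2\Theta^q/\xi)\rceil$ times: find $d$ such that
$$
|Md-\varphi|\le\frac{\xi}{16q}\,\bar\mu, \tag{13}
$$
and replace $u$ by $u\circ(d+\frac{\xi}{16}\mathbf 1)$. Return $x(u)$.

### 2.3 Convergence analysis

#### Number of Newton steps

For an upper solution $u$, define $\Lambda(u)=\max_gu_g/\hat u_g$.

**Theorem 1.** *Let $u$ be an upper solution. Then $M$ is nonsingular, $u^+$ is an upper solution, $\hat u\le u^+\le u$, and*
$$
1-\frac1{\Lambda(u^+)}\le\Big(1-\frac1{\Lambda(u)}\Big)^2 .
$$

In particular, every step at least halves $\Lambda-1$, however large it is. The proof rests on the next lemma, which places relative changes of $\Phi$ between a harmonic and an arithmetic mean.

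**Lemma 2.** *For each $u>0$ and each $g$ there is a probability vector $(P_{gj})_{j=0}^J$ with $P_{g0}>0$ such that, for all positive $d\in\mathbb R^J$ and with $d_0=1$,*
$$
\Big(\sum_{j=0}^J\frac{P_{gj}}{d_j}\Big)^{-1}\le\frac{\Phi_g(u\circ d)}{\Phi_g(u)}\le\sum_{j=0}^JP_{gj}d_j .
$$

**Remark 1.** The upper bound alone yields monotone convergence by a classical argument (Ortega and Rheinboldt, 1970). The lower bound supplies the rate. Etessami, Stewart and Yannakakis (2012) proved global rates for Newton's method on probabilistic polynomial systems. Laplacian solvers have been combined with a polylogarithmic number of outer steps for matrix scaling (Cohen et al., 2017; Allen-Zhu et al., 2017) and for Perron vectors (Ahmadinejad et al., 2019).

#### Cost of a Newton step

Consider the weighted graph whose vertices are the groups, the coordinates, and one ground vertex. Join $g$ to each $i\in[g]$ with weight $c_{gi}$. Join $i$ to the ground with weight $c_{0i}$, and join $g$ to the ground with weight $a_g-\beta\bar\mu_g-\sum_ic_{gi}$. The graph has at most $3m$ edges.

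**Proposition 1.** *Let $u$ be an upper solution. Then all these weights are positive. The matrix $M$ is obtained from the Laplacian of the graph by deleting the ground row and column and taking the Schur complement onto the groups. Moreover,*
$$
\kappa^{-1}\operatorname{diag}(a)\preceq M\preceq\operatorname{diag}(a),\qquad \kappa=q\big(2+L_\Omega\sqrt{t/\delta}\big).
$$

We use either of two known solvers, with a relative accuracy $\xi'\in(0,1/2)$.

- **Chebyshev iteration.** Under the bounds of Proposition 1, $O(\sqrt\kappa\log(1/\xi'))$ products with $M$ and diagonal scalings give $d$ with $\|d-d^+\|_M\le\xi'\|d^+\|_M$.
- **Parallel Laplacian solver** (Sachdeva and Zhao, 2023; see also Peng and Spielman, 2014). Let $\mathsf L$ be the Laplacian of a connected graph with $O(m)$ edges and positive weights. Given $\mathsf Lv$, a randomized algorithm returns $v'$ with $\|v'-v\|_{\mathsf L}\le\xi'\|v\|_{\mathsf L}$ with probability at least $1/2$. It takes work $m\operatorname{polylog}(m)\log(1/\xi')$ and depth $\operatorname{polylog}(m)\log(1/\xi')$.

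**Theorem 2.** *Algorithm P returns $\operatorname{prox}_{t\Psi}(b')$ for some $b'$ with $|b'-b|\le\xi|b|$. Let $\ell_0=\log(qQ\Theta/\xi)$. The algorithm can be implemented*

1. *in expected work $q\ell_0^2\,m\operatorname{polylog}(m)$ and expected depth $q\ell_0^2\operatorname{polylog}(m)$; or*
2. *deterministically, in $O\big(q^{3/2}\ell_0^2\,[1+(tL_\Omega^2/\delta)^{1/4}]\big)$ sweeps.*

Randomization affects the running time but never the guarantee on the output. A suitable choice of $\delta$ gives the proximity operator of $\Omega$ itself.

**Corollary 1.** *For any $b$ and any $t,\alpha>0$, a point within Euclidean distance $\alpha$ of $\operatorname{prox}_{t\Omega}(b)$ can be computed in expected work $\tilde O(m)$ and depth $\tilde O(1)$, or in $\tilde O(1+\sqrt{tL_\Omega/\alpha})$ sweeps. The hidden logarithm is $\log(2+m+Q+(\|b\|_2+tL_\Omega)/\alpha)$.*

For comparison, the bound for the accelerated dual method is $O(1+tL_\Omega/\alpha)$ iterations (Beck and Teboulle, 2014). Our square root is the best possible for distributed methods in the following sense. Call a deterministic method *$T$-local* if its $i$th output depends on $b$ only through coordinates linked to $i$ by a chain of at most $T$ groups. Once $\delta$, $\Theta$ and $\xi$ are fixed, $T$ sweeps of the Chebyshev implementation form an $O(T)$-local method.

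**Proposition 2.** *For each $T\ge1$ there are a penalty (3) with $q=2$ and two inputs $b$ such that, on one of them, any $T$-local method has distance at least $L_\Omega/(48(4T+2)^2)$ from $\operatorname{prox}_\Omega(b)$.*

## 3 Full acceleration

We return to (5). For $z=(x,y)$ and $\tilde z=(\tilde x,\tilde y)$, define
$$
\mathcal L(x,y)=f(x)+\Omega(x)+\langle K_0x,y\rangle-h_0^*(y),\qquad
\mathcal G(\tilde z,z)=\mathcal L(\tilde x,y)-\mathcal L(x,\tilde y).
$$
We assume that $\mathcal L$ has a saddle point $z^\star=(x^\star,y^\star)$. The gap $\mathcal G$ is measured with the original penalty $\Omega$.

### 3.1 Algorithms

As in Ko, Yu and Won (2019), the algorithms are indexed by two matrices $A$ and $B$ of the same size as $K_0$. For $\tau,\sigma>0$, set
$$
\rho_k=\frac2{k+1},\qquad\theta_k=\frac{k-1}k,\qquad\tau_k=k\tau,\qquad\sigma_k=k\sigma .
$$
Write $\Delta z^k=(\Delta x^k,\Delta y^k)=\tilde z^{k+1}-\tilde z^k$. Start from $\tilde z^1=z^1$, $\Delta y^0=0$ and $e^0=0$. At iteration $k$, put $x^k_{md}=(1-\rho_k)x^k+\rho_k\tilde x^k$ and
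$$
S_k(v)=\frac1{\rho_k}\Big[\operatorname{prox}_{\rho_k\tau_k\Psi}\big(x^k_{md}-\rho_k\tau_k(\nabla f(x^k_{md})+v)\big)-x^k_{md}\Big]. \tag{14}
$$
Then compute
$$
\begin{aligned}
\bar v^k&=K_0^T\tilde y^k-\theta_kB^T\Delta y^{k-1},\\
\bar u^k&=K_0\tilde x^k+(K_0+A)S_k(\bar v^k),\\
\tilde y^{k+1}&=\operatorname{prox}_{\sigma_kh_0^*}\big(\tilde y^k+\sigma_k(\bar u^k-\theta_ke^{k-1})\big),\\
\tilde x^{k+1}&=\tilde x^k+S_k\big(\bar v^k+(K_0+B)^T\Delta y^k\big),\\
e^k&=\bar u^k-K_0\tilde x^{k+1},\\
z^{k+1}&=(1-\rho_k)z^k+\rho_k\tilde z^{k+1}.
\end{aligned} \tag{15}
$$

Given a tolerance $\zeta>0$, we evaluate the proximity operator in (14) at its argument $b$ by Algorithm P, with $\Theta=2+Q\Omega(b)/\delta$ and $\xi=\min\{1,\tau\zeta/\|b\|_2\}$. Since $\tau\le\rho_k\tau_k\le2\tau$, Theorem 2 shows that a request for $S_k(v)$ returns $S_k(v+w)$ for some $w$ with $\|w\|_2\le\zeta$.

If there are no groups, then $K_0=K$ and $S_k(v)=-\tau_k(\nabla f(x^k_{md})+v)$, so that
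$$
e^k=A\Delta x^k+\tau_k(K+A)(K+B)^T\Delta y^k .
$$
Substituting this into (15) gives the accelerated iteration of Ko, Yu and Won. The choices $(A,B)=(0,0)$, $(-K,K)$ and $(-K,0)$ correspond to the Loris–Verhoeven, Condat–Vũ and Chen–Lan–Ouyang algorithms. The proximity operator in (14) is placed as in Beck and Teboulle (2009). Accelerated methods for three functions with exact proximity operators were studied by Ko and Won (2019) and Driggs et al. (2024).

### 3.2 Convergence analysis

Let $\nu=\max\{\|K_0\|_2,\|A\|_2,\|B\|_2\}$ and $\|z\|_W^2=\|x\|_2^2/\tau+\|y\|_2^2/\sigma$.

**Theorem 3.** *Let $N\ge1$ and $\varepsilon>0$. Suppose that*
$$
8L_f\tau\le1,\qquad 8N\nu\sqrt{\sigma\tau}\le1, \tag{16}
$$
*and set*
$$
H=3+\frac{\Omega(x^1)}\varepsilon+L_\Omega\sqrt{\frac{N^3\tau}\varepsilon},\qquad
\delta=\frac{\varepsilon}{32\log H},\qquad \zeta^2=\frac{\varepsilon}{44N^3\tau}. \tag{17}
$$
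*Then the iterates of (15) satisfy*
$$
\mathcal G(z^{N+1},z)\le\frac{2\|z-z^1\|_W^2}{N(N+1)}+\varepsilon
\qquad\text{for all }z\in\mathbb R^p\times\operatorname{dom}h_0^* . \tag{18}
$$
*Each iteration uses one gradient of $f$, one proximity operator of $h_0^*$, and a bounded number of vector operations and products with $K_0$, $A$, $B$ and their transposes. With*
$$
\ell=\log\Big(q+m+Q+N+\frac{\|z^1\|_W^2+\|z^\star\|_W^2+\tau L_\Omega^2}{\varepsilon}\Big),
$$
*the group penalty adds to each iteration either*

1. *expected work $q\ell^2m\operatorname{polylog}(m)$ and expected depth $q\ell^2\operatorname{polylog}(m)$; or*
2. *$O\big(q^{3/2}\ell^{9/4}[1+(\tau L_\Omega^2/\varepsilon)^{1/4}]\big)$ sweeps.*

The theorem does not assume bounded domains or bounded iterates. Balancing the step sizes gives the rate announced in the introduction.

**Corollary 2.** *Suppose $K_0\ne0$ and $\|A\|_2,\|B\|_2\le c\|K_0\|_2$ with $c\ge1$. For $R_x,R_y>0$, set*
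$$
\frac1\tau=8L_f+\frac{8N\nu R_y}{R_x},\qquad\frac1\sigma=\frac{8N\nu R_x}{R_y},\qquad\varepsilon=\frac{L_fR_x^2}{N^2}.
$$
*Then*
$$
\sup_{\|x-x^1\|_2\le R_x,\ \|y-y^1\|_2\le R_y}\mathcal G(z^{N+1},z)\le\frac{17L_fR_x^2}{N^2}+\frac{32c\|K_0\|_2R_xR_y}{N}.
$$

When the term $h_0(K_0x)$ is absent, there is no dual variable, and $\mathcal G$ is a difference of objective values.

**Corollary 3.** *Let $\mathcal F=f+\Omega$ have a minimizer $x^\star$ with $\|x^\star-x^1\|_2\le R$. With $\tau=1/(8L_f)$ and $\varepsilon=L_fR^2/N^2$,*
$$
\mathcal F(x^{N+1})-\mathcal F(x^\star)\le17L_fR^2/N^2 .
$$
*Hence accuracy $\alpha\le L_fR^2$ is reached with $O(N_1)$ gradients of $f$. The total cost of the penalty is expected work $\tilde O(mN_1)$ and depth $\tilde O(N_1)$, or $\tilde O(N_1+\sqrt{N_1N_2})$ sweeps. The hidden logarithm is $\ell$.*

**Remark 2.** In high dimension, a deterministic first-order method needs order $N_1$ gradients even when there is no penalty (Nemirovski and Yudin, 1983). The first implementation attains this count while spending, up to logarithms, one pass over the groups per gradient. The lower bound of Ouyang and Xu (2021) is not contradicted, since it ranges over general matrices and our method uses the form of $D$.

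**Remark 3.** After $T$ sweeps, the second implementation has error
$$
\tilde O\bigg(\frac{L_fR^2}{T^2}+\Big(\frac{L_fR^2}{T^2}\Big)^{1/3}\Big(\frac{L_\Omega R}{T}\Big)^{2/3}\bigg).
$$
Thus, even without a Laplacian solver, the slow term of (2) is replaced by a weighted geometric mean of the two terms, which is of order $T^{-4/3}$.

## 4 Conclusion

An overlapping group penalty can be removed from the slow term of the rate of Ko, Yu and Won, for their whole continuum of algorithms, at a polylogarithmic overhead per iteration. The reason is that, in the variables $u_g$, the proximal problem becomes a fixed-point equation that is solved by a logarithmic number of Laplacian systems.

The improvement is specific to group norms with finite $q$. Fused lasso, latent group lasso and $\ell_\infty$ penalties remain in the term $h_0(K_0x)$, where the rate is unchanged. We have not determined whether $\tilde O(\alpha^{-1/2})$ sweeps suffice without a Laplacian solver, since Proposition 2 concerns only a single proximal step. Our results are worst-case bounds in exact arithmetic, and we have not tested the algorithms numerically.

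## Appendix: Proofs

### A.1 Proximity operator

**Proof of Lemma 1.** The expression minimized in (6) is jointly convex in $(s,\eta)$ and nondecreasing in $s\ge0$. Hence $\psi_g$ is convex and nondecreasing, and $\Psi$ is convex. We have $\psi_g(0)=0$ and $\psi_g'(s)=(s/\eta_g(s))^{q-1}$. In particular $\psi_g'(0)=0$, so $\Psi$ is differentiable everywhere and (8) holds. By (7),
$$
0\le1-\psi_g'(s)\le1-\Big(\frac{s}{\eta_g(s)}\Big)^q=\frac{\mu_g}{\eta_g(s)}\le\frac{2\mu_g}{s+\mu_g}.
$$
Integrating, and applying Jensen's inequality with weights $\lambda_g\mu_g/\delta$, we obtain
$$
0\le\Omega(x)-\Psi(x)\le2\sum_g\lambda_g\mu_g\log\Big(1+\frac{\|x_{[g]}\|_q}{\mu_g}\Big)\le2\delta\log\Big(1+\frac{\Omega(x)}\delta\Big).
$$
For the last claim, put $n=32\log H\ge32$. Then $1+\Omega(x)/\delta\le(1+s)H(1+n)$, so the right side is at most
$$
\frac{2\varepsilon}n\big(\log H+\log(1+n)+s\big)\le\varepsilon\Big(\frac1{16}+\frac14+\frac s{16}\Big)\le\varepsilon\Big(\frac12+\frac{s^2}{16}\Big).\qquad\square
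$$

**Proof of Lemma 2.** Write $x=x(u)$ and $\chi_i=x_i(u\circ d)^q/x_i^q$. Subtract equation (9) at $u$ from equation (9) at $u\circ d$, and multiply by $x_i/\beta$. This gives
$$
c_{0i}\,\frac{\chi_i^{1/q}-1}{1/q}+\sum_{g=1}^Jc_{gi}\,\frac{(\chi_i/d_g)^\beta-1}{\beta}=0 .
$$
For $s>0$ and $0<\vartheta<1$ we have $1-1/s\le\log s\le(s^\vartheta-1)/\vartheta\le s-1$. Therefore
$$
\sum_{j=0}^Jc_{ji}(1-d_j/\chi_i)\le0\le\sum_{j=0}^Jc_{ji}(\chi_i/d_j-1).
$$
That is, $\chi_i$ lies between the harmonic and arithmetic means of $d_0,\dots,d_J$ with weights $c_{ji}/c_i$. Likewise, $d_g^\beta$ lies between the two means of $d_g$ and $d_0$ with weights $\beta$ and $1/q$.

By (10), $\Phi_g(u\circ d)/\Phi_g(u)$ is a convex combination of $d_g^\beta$ and the $\chi_i$ with $i\in[g]$. Combine the weights in the same proportions:
$$
P_{gj}=\frac1{\Phi_g(u)}\Big[\sum_{i\in[g]}x_i^q\frac{c_{ji}}{c_i}+\mu_gu_g^\beta\Big(\beta1_{\{j=g\}}+\frac1q1_{\{j=0\}}\Big)\Big]. \tag{A.1}
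$$
The upper bound follows by linearity, and the lower bound by convexity of $s\mapsto1/s$. $\square$

**Proof of Theorem 1.** Put $\gamma_g=\Phi_g(u)/u_g\in(0,1]$, and define an affine map on $\mathbb R^J$ by
$$
\mathcal A(d)_g=\gamma_g\Big(P_{g0}+\sum_{j=1}^JP_{gj}d_j\Big).
$$
From (11), (12) and (A.1),
$$
Md-\varphi=a\circ(d-\mathcal A(d)). \tag{A.2}
$$
The map $\mathcal A$ preserves order, and it is a contraction in the maximum norm because $P_{g0}>0$. Hence $M$ is nonsingular and $d^+$ is the unique fixed point of $\mathcal A$. Iterating $\mathcal A$ shows that
$$
d\le\mathcal A(d)\ \Rightarrow\ d\le d^+,\qquad d\ge\mathcal A(d)\ \Rightarrow\ d\ge d^+ . \tag{A.3}
$$
The upper bound of Lemma 2 reads
$$
\Phi(u\circ d)\le u\circ\mathcal A(d)\qquad\text{for }d>0. \tag{A.4}
$$
Taking $d=\hat u/u$ gives $\hat u/u\le\mathcal A(\hat u/u)$. Also $\mathcal A(\mathbf 1)=\gamma\le\mathbf 1$. By (A.3), $\hat u/u\le d^+\le\mathbf 1$. Taking $d=d^+$ in (A.4) shows that $u^+$ is an upper solution.

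Now let $\omega=u/\hat u$, $\omega_0=1$ and $\Lambda=\Lambda(u)$, so that $1\le\omega_g\le\Lambda$. Since $\Phi_g(\hat u)/\Phi_g(u)=1/(\gamma_g\omega_g)$, the lower bound of Lemma 2 at $d=\hat u/u$ gives
$$
\sum_{j=0}^JP_{gj}\omega_j\ge\gamma_g\omega_g .
$$
Define $\bar d_j=(2\Lambda-\omega_j)/(2\Lambda-1)$, and note that $\bar d_0=1$. Then
$$
\mathcal A(\bar d)_g\le\frac{\gamma_g(2\Lambda-\gamma_g\omega_g)}{2\Lambda-1}\le\frac{2\Lambda-\omega_g}{2\Lambda-1}=\bar d_g,
$$
because $s\mapsto s(2\Lambda-s\omega_g)$ is nondecreasing on $[0,1]$. By (A.3), $d^+\le\bar d$. Hence
$$
\frac{u_g^+}{\hat u_g}=\omega_gd_g^+\le\frac{\omega_g(2\Lambda-\omega_g)}{2\Lambda-1}\le\frac{\Lambda^2}{2\Lambda-1}, \tag{A.5}
$$
which is equivalent to the stated inequality. $\square$

**Proof of Proposition 1.** Put $C_g=\sum_ic_{gi}$. Multiplying $\Phi_g(u)\le u_g$ by $t\lambda_gu_g^{-\beta}$ gives $C_g+\bar\mu_g\le a_g$. Thus the edge from $g$ to the ground has weight at least $\bar\mu_g/q>0$. Direct minimization shows that
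$$
d^TMd=\sum_g(a_g-\beta\bar\mu_g-C_g)d_g^2+\sum_i\min_{s\in\mathbb R}\Big\{c_{0i}s^2+\sum_{g:\,i\in[g]}c_{gi}(d_g-s)^2\Big\}. \tag{A.6}
$$
This is the assertion about the Schur complement. Choosing $s=0$ gives $M\preceq\operatorname{diag}(a)$.

For the lower bound, let $y_{gi}=c_{gi}/x_i$. Then
$$
\sum_{i\in[g]}y_{gi}^{1/\beta}=(t\lambda_g)^{1/\beta}\sum_{i\in[g]}x_i^q/u_g\le(t\lambda_g)^{1/\beta}.
$$
Comparing the $\ell_{1/\beta}$ and $\ell_2$ norms gives $\sum_iy_{gi}^2\le t^2r_g^2$.

In (A.6), assign a share $c_{0i}s^2/\|D\|_2^2$ to each group containing $i$, and minimize over $s$ separately for each group. The resulting coefficient of $d_g^2$ from the second sum is
$$
\sum_{i\in[g]}\frac{c_{gi}c_{0i}}{c_{0i}+\|D\|_2^2c_{gi}}
=\sum_{i\in[g]}\frac{c_{gi}^2}{c_{gi}+(q-1)\|D\|_2^2y_{gi}^2}
\ge\frac{C_g^2}{C_g+E_g},
$$
where $E_g=(q-1)\|D\|_2^2t^2r_g^2$ and the last step uses the Cauchy–Schwarz inequality. So $M$ dominates the diagonal matrix with entries $a_g-\beta\bar\mu_g-C_gE_g/(C_g+E_g)$.

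These entries decrease in $C_g$, and $C_g\le a_g':=a_g-\bar\mu_g$. They are therefore at least
$$
Z_g=\frac{\bar\mu_g}q+\frac{a_g'^2}{a_g'+E_g}.
$$
We have $\bar\mu_g\le qZ_g$. Also $a_g'^2\le Z_g(a_g'+E_g)$, which implies $a_g'\le Z_g+\sqrt{Z_gE_g}$. Since $E_g/\bar\mu_g=(q-1)tL_\Omega^2/\delta$,
$$
a_g/Z_g\le q+1+\sqrt{qE_g/\bar\mu_g}\le\kappa.\qquad\square
$$

**Proof of Theorem 2.** *Initial point.* The starting vector $u^0$ satisfies
$$
u_g^0-\mu_g(u_g^0)^\beta=(\|b_{[g]}\|_q+\mu_g)^{q-1}\|b_{[g]}\|_q\ge\|b_{[g]}\|_q^q .
$$
Since $x(u^0)\le b$, it is an upper solution. Moreover $\|b_{[g]}\|_q/\mu_g\le Q\Omega(b)/\delta$, so
$$
\mu_g^q\le\hat u_g\le u_g^0\le(\Theta\mu_g)^q,\qquad\Lambda(u^0)\le\Theta^q . \tag{A.7}
$$

*One step.* Let $u$ be an upper solution, let $d$ satisfy (13), and put $d'=d+\frac\xi{16}\mathbf 1$. By (A.2), $M\mathbf 1\ge\varphi\ge\bar\mu/q$. Hence
$$
0\le Md'-\varphi\le\tfrac\xi8M\mathbf 1 .
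$$
By (A.2) and (A.3), $d'\ge\mathcal A(d')$ and $d^+\le d'\le d^++\frac\xi8\mathbf 1$. In particular $d'>0$, and $u'=u\circ d'$ is an upper solution by (A.4). With $\Lambda=\Lambda(u)$, (A.5) gives
$$
\Lambda(u')-1\le\frac{(\Lambda-1)^2}{2\Lambda-1}+\frac{\xi\Lambda}8\le\frac34(\Lambda-1)+\frac\xi8 .
$$
Thus every iterate has $\Lambda\le\Theta^q$, and after $n$ steps $\Lambda-1\le(3/4)^n\Theta^q+\xi/2$. At termination, $\Lambda\le1+\xi$.

*Output.* Let $u$ be the final iterate, $x=x(u)$, and $u''_g=\eta_g(\|x_{[g]}\|_q)^q$. Since $u\ge\hat u$, (9) gives $x\ge\hat x$, and so $u''\ge\hat u\ge u/(1+\xi)$. Since $u$ is an upper solution, (7) gives $u''\le u$. Comparing (8) with (9), we find that $b'=x+t\nabla\Psi(x)$ satisfies $b\le b'\le(1+\xi)b$. By the definition of $b'$, $x=\operatorname{prox}_{t\Psi}(b')$.

*Cost.* There are $O(q\ell_0)$ steps. At each of them, $\Lambda\le\Theta^q$ and (A.7) give $a_g\le\Theta^2\bar\mu_g$, so $\sum_ga_g\le\Theta^2t\delta$. Suppose $\|d-d^+\|_M\le\xi'\|d^+\|_M$. Using $0\prec M\preceq\operatorname{diag}(a)$, $0\le d^+\le\mathbf 1$ and $\bar\mu_g\ge t\delta/Q$, we obtain
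$$
|(Md-\varphi)_g|\le\sqrt{M_{gg}}\,\|d-d^+\|_M\le\xi'\sum_ja_j\le\xi'Q\Theta^2\bar\mu_g .
$$
Hence (13) holds for $\xi'=\xi/(16qQ\Theta^2)$, and $\log(1/\xi')=O(\ell_0)$. Chebyshev iteration now gives the second implementation.

For the first, solve the Laplacian system whose right side is $\varphi$ on the groups, zero on the coordinates, and $-\sum_g\varphi_g$ at the ground. Shift all vectors to vanish at the ground. By (A.6), the exact solution restricts to $d^+$ on the groups and has $\mathsf L$-norm $\|d^+\|_M$. Also by (A.6), the restriction of any error vector has $M$-norm at most the $\mathsf L$-norm of that vector. So each call to the solver yields (13) with probability at least $1/2$. We check (13) in $O(1)$ sweeps and repeat the call if it fails. The expected number of calls per step is at most two. $\square$

**Proof of Corollary 1.** Put $\varepsilon=\alpha^2/(2t)$, $H=3+\Omega(b)/\varepsilon$ and $\delta=\varepsilon/(32\log H)$. Let $\hat x=\operatorname{prox}_{t\Psi}(b)$ and $\check x=\operatorname{prox}_{t\Omega}(b)$. Adding the strong convexity inequalities of the two proximal problems gives
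$$
\|\hat x-\check x\|_2^2\le t\big[(\Omega-\Psi)(\hat x)-(\Omega-\Psi)(\check x)\big]\le t\varepsilon/2=\alpha^2/4 .
$$
Here we used $|\hat x|\le|b|$ and Lemma 1 with $s=0$. Apply Theorem 2 with $\xi=\min\{1,\alpha/(2\|b\|_2)\}$. Proximity operators are nonexpansive, so the output is within $\alpha/2$ of $\hat x$. Finally, $(tL_\Omega^2/\delta)^{1/4}=\tilde O(\sqrt{tL_\Omega/\alpha})$. $\square$

**Proof of Proposition 2.** Let $p=4T+2$, and index the coordinates modulo $p$. Take the groups $\{i,i+1\}$ with unit weights, so that $L_\Omega=\sqrt{2p}$. Put $s=1/(12p^2)$ and $b=(\sqrt2+s)\mathbf 1$. Since $\nabla\Omega(s\mathbf 1)=\sqrt2\,\mathbf 1$, we have $\operatorname{prox}_\Omega(b)=s\mathbf 1$.

Let $b'$ equal $b$ except that $b'_0=0$. Put $\vartheta=1/(4p^2)$, and for $0\le i<p$ assign to the group $\{i,i+1\}$ the nonnegative unit vector
$$
2^{-1/2}\big(\sqrt{1-i^2\vartheta^2}+i\vartheta,\ \sqrt{1-i^2\vartheta^2}-i\vartheta\big).
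$$
At each coordinate $i\ne0$, the sum of these vectors is at least
$$
2^{-1/2}(2-2p^2\vartheta^2+\vartheta)=\sqrt2+\frac1{8\sqrt2\,p^2}\ge\sqrt2+s .
$$
The sum therefore dominates $b'$, and the Cauchy–Schwarz inequality gives $\langle b',x\rangle\le\langle b',|x|\rangle\le\Omega(x)$ for all $x$. Hence $\operatorname{prox}_\Omega(b')=0$.

A $T$-local method gives the same output for $b$ and $b'$ on the $p/2$ coordinates at distance more than $T$ from $0$. One of its two errors is therefore at least $\frac12s\sqrt{p/2}=L_\Omega/(48p^2)$. $\square$

### A.2 Full acceleration

**Proof of Theorem 3.** The telescoping argument follows Chen, Lan and Ouyang (2014) and Ko, Yu and Won (2019). We retain part of its negative terms to absorb the errors from smoothing and from Algorithm P.

*One iteration.* Fix $z=(x,y)$, and let $G_k$ denote $\mathcal G(z^k,z)$ with $\Psi$ in place of $\Omega$. Let $w^k$ be the error in the second evaluation of $S_k$. Since $x^{k+1}=x^k_{md}+\rho_k\Delta x^k$, the optimality conditions of the two proximal steps are
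$$
\begin{aligned}
g_x^k&:=-\frac{\Delta x^k}{\tau_k}-K_0^T\tilde y^{k+1}-B^T(\Delta y^k-\theta_k\Delta y^{k-1})-w^k=\nabla f(x^k_{md})+\nabla\Psi(x^{k+1}),\\
g_y^k&:=-\frac{\Delta y^k}{\sigma_k}+K_0\tilde x^{k+1}+e^k-\theta_ke^{k-1}\in\partial h_0^*(\tilde y^{k+1}).
\end{aligned}
$$
The point $x^{k+1}$ differs from $(1-\rho_k)x^k+\rho_kx$ by $\rho_k(\tilde x^{k+1}-x)$. Convexity and the smoothness of $f$ therefore give
$$
\begin{aligned}
(f+\Psi)(x^{k+1})&\le(1-\rho_k)(f+\Psi)(x^k)+\rho_k(f+\Psi)(x)+\rho_k\langle g_x^k,\tilde x^{k+1}-x\rangle+\tfrac12L_f\rho_k^2\|\Delta x^k\|_2^2,\\
h_0^*(y^{k+1})&\le(1-\rho_k)h_0^*(y^k)+\rho_kh_0^*(y)+\rho_k\langle g_y^k,\tilde y^{k+1}-y\rangle .
\end{aligned}
$$
For $k=1$, the terms with the factor $1-\rho_1=0$ are omitted.

Add these inequalities and multiply by $k(k+1)/2$. The terms of $g_x^k$ and $g_y^k$ that contain $K_0$ cancel the bilinear terms of $G_{k+1}-(1-\rho_k)G_k$. With $\pi^k=k(-B^T\Delta y^k,\ e^k)$, we obtain
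$$
\begin{aligned}
\tfrac{k(k+1)}2G_{k+1}-\tfrac{k(k-1)}2G_k\le{}&\tfrac12\|\tilde z^k-z\|_W^2-\tfrac12\|\tilde z^{k+1}-z\|_W^2-\tfrac12\|\Delta z^k\|_W^2+L_f\|\Delta x^k\|_2^2\\
&+\langle\pi^k-\pi^{k-1},\tilde z^{k+1}-z\rangle-k\langle w^k,\tilde x^{k+1}-x\rangle .
\end{aligned} \tag{A.8}
$$

*Coupling terms.* Let $s^k$ be the computed value of $S_k(\bar v^k)$. Then $e^k=A\Delta x^k+(K_0+A)(s^k-\Delta x^k)$. The map $S_k$ is $\tau_k$-Lipschitz, so
$$
\|e^k\|_2\le\nu\|\Delta x^k\|_2+4\nu\tau_k(\nu\|\Delta y^k\|_2+\zeta).
$$
By (16),
$$
k\sqrt\tau\|B^T\Delta y^k\|_2\le\frac{\|\Delta y^k\|_2}{8\sqrt\sigma},\qquad
k\sqrt\sigma\|e^k\|_2\le\frac{\|\Delta x^k\|_2}{8\sqrt\tau}+\frac{\|\Delta y^k\|_2}{16\sqrt\sigma}+\frac{N\sqrt\tau\,\zeta}2 .
$$
Squaring and adding gives $\|\pi^k\|_{W^{-1}}^2\le\frac1{16}\|\Delta z^k\|_W^2+N^2\tau\zeta^2$.

Put $V=\sum_{k=1}^N\|\Delta z^k\|_W^2$. Summation by parts and Young's inequality yield
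$$
\begin{aligned}
\sum_{k=1}^N\langle\pi^k-\pi^{k-1},\tilde z^{k+1}-z\rangle
&=\langle\pi^N,\tilde z^{N+1}-z\rangle-\sum_{k=1}^{N-1}\langle\pi^k,\Delta z^{k+1}\rangle\\
&\le\tfrac12\|\tilde z^{N+1}-z\|_W^2+\tfrac18V+2\sum_{k=1}^N\|\pi^k\|_{W^{-1}}^2\\
&\le\tfrac12\|\tilde z^{N+1}-z\|_W^2+\tfrac14V+2N^3\tau\zeta^2 .
\end{aligned}
$$

*Remaining terms.* By (16), $L_f\sum_k\|\Delta x^k\|_2^2\le V/8$. Also $\|\tilde x^{k+1}-x^1\|_2\le\sqrt{N\tau V}$ for $k\le N$. Hence
$$
-\sum_{k=1}^Nk\langle w^k,\tilde x^{k+1}-x\rangle\le N^2\zeta\big(\|x-x^1\|_2+\sqrt{N\tau V}\big)
\le\frac{\|x-x^1\|_2^2}{2\tau}+\frac V{32}+9N^5\tau\zeta^2 .
$$
Sum (A.8) over $k$. Since $11N^5\tau\zeta^2=N^2\varepsilon/4$, we get
$$
\tfrac{N(N+1)}2\big(G_{N+1}-\tfrac\varepsilon2\big)\le\|z-z^1\|_W^2-\tfrac3{32}V. \tag{A.9}
$$

*Removing the smoothing.* Define $s\ge0$ by $V=N^2\varepsilon s^2$. The point $x^{N+1}$ is a convex combination of $\tilde x^2,\dots,\tilde x^{N+1}$, so
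$$
\Omega(x^{N+1})\le\Omega(x^1)+L_\Omega\sqrt{N\tau V}\le(1+s)H\varepsilon .
$$
Lemma 1, applied at $x^{N+1}$ and at $x$, gives $\mathcal G(z^{N+1},z)\le G_{N+1}+\varepsilon/2+V/(16N^2)$. Combining this with (A.9),
$$
\tfrac{N(N+1)}2\big(\mathcal G(z^{N+1},z)-\varepsilon\big)\le\|z-z^1\|_W^2-\tfrac1{32}V. \tag{A.10}
$$
This proves (18).

*Cost.* It remains to bound the inputs of Algorithm P. Put
$$
E=\|z^1\|_W^2+\|z^\star\|_W^2+\tau L_\Omega^2+N^2\varepsilon .
$$
Since $\mathcal G(z^{N+1},z^\star)\ge0$, (A.10) gives $V=O(E)$. Hence every $\tilde z^k$, and every convex combination of these points, lies within $O(\sqrt{NE})$ of $z^\star$ in the norm $\|\cdot\|_W$.

Each input has the form $b=x^k_{md}-t(\nabla f(x^k_{md})+v)$ with $\tau\le t\le2\tau$. Write
$$
\nabla f(x^k_{md})+v=[\nabla f(x^k_{md})-\nabla f(x^\star)]+[v-K_0^Ty^\star]+[\nabla f(x^\star)+K_0^Ty^\star].
$$
The first two brackets have norms $O(L_f\sqrt{\tau NE})$ and $O(\nu\sqrt{\sigma NE})$. The third lies in $-\partial\Omega(x^\star)$, so its norm is at most $L_\Omega$. By (16), $\|b\|_2=O(\sqrt{\tau NE})$.

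It follows that $1/\xi$, $\Omega(b)/\varepsilon$ and $H$ are all $O(N^2E/\varepsilon)$. Thus $\varepsilon/\delta=O(\ell)$, and $\ell_0=O(\ell)$ in every call. Each iteration makes two calls, so Theorem 2 gives both cost bounds. $\square$

**Proof of Corollary 2.** The step sizes satisfy (16). On the given set,
$$
\|z-z^1\|_W^2\le8L_fR_x^2+16N\nu R_xR_y .
$$
Substitute this into (18) and use $\nu\le c\|K_0\|_2$. $\square$

**Proof of Corollary 3.** Apply (18) with $\nu=0$, no dual variable, and $x=x^\star$. This gives the stated bound, and accuracy $\alpha$ is reached with $N=\lceil\sqrt{17}\,N_1\rceil$. The work and depth follow from Theorem 3. Since $\tau L_\Omega^2/\varepsilon=N^2L_\Omega^2/(8L_f^2R^2)$, the total number of sweeps is
$$
\tilde O\Big(N+N^{3/2}\sqrt{L_\Omega/(L_fR)}\Big)=\tilde O\big(N_1+\sqrt{N_1N_2}\big).\qquad\square
$$
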